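\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[RIP of windowed Fourier measurements]{Restricted isometry property of windowed Fourier measurements without logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Junge and Lee proved that $m$ random time-frequency shifts of a fixed window $\eta\in\C^N$ satisfy the restricted isometry property of order $r$ with distortion $\delta$ once $m\gtrsim\delta^{-2}q^3s\ln^3m$, where $s=r^{1-2/q}\|\eta\|_q^2$ and $q>2$. We show that the logarithms can be removed altogether when $s\le N^{1-\eps}$. More precisely, for $2<q<4$ the number of measurements needed under their hypothesis has the exact order
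\[
\frac{s\ln N}{\delta\ln(1+\delta N/s)}.
\]
For $q\ge4$ the same holds when $\delta$ exceeds a suitable power of $s/N$. We also find the exact order for polynomially decaying windows. Lastly, at fixed distortion we determine the number of measurements for every window up to logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}

A matrix has the \emph{restricted isometry property} (RIP) if it nearly preserves the norms of all sparse vectors. We ask how many samples of a short-time Fourier transform are needed for the RIP when the window is prescribed and only the sampling points are random.

Let $2\le r\le N$. A \emph{window} is a vector $\eta\in\C^N$, indexed by $\Z_N$, with $\|\eta\|_2^2=N$. Its time-frequency shifts are
\[
\eta_{kl}(j)=e^{2\pi\mathfrak{i}lj/N}\eta_{j-k},\qquad (k,l)\in\Z_N^2 .
\]
Let $X=\eta_{kl}$ with $(k,l)$ uniformly distributed, and let $X_1,\dots,X_m$ be independent copies of $X$. Writing $\Sigma_r$ for the unit vectors in $\C^N$ with at most $r$ nonzero entries, put
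\[
\delta_r=\sup_{x\in\Sigma_r}\Big|\frac1m\sum_{i=1}^m|\ip{X_i}{x}|^2-1\Big|,
\qquad s_q=r^{1-2/q}\|\eta\|_q^2 .
\]
Junge and Lee \cite[Theorem~1.1]{JL} showed that $\delta_r\le\delta$ with high probability if, for some $q>2$,
\begin{equation}\label{eq:JL}
m\ge C\delta^{-2}q^3s_q(1+\ln m)^3 .
\end{equation}
(Our $q$ is their $q'$.) For fixed $q$, the estimate of Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann for uniformly convex spaces \cite[Theorem~2]{GMPT} reduces this to $m\ge C(q)\delta^{-2}s_q\ln m$. Only the case $s_q\le N$ is of interest, because $C\delta^{-2}N\ln N$ measurements preserve the norms of all vectors \cite{Rud}.

\subsection{Removing the logarithmic factors}

Our first result replaces $q^3$ in \eqref{eq:JL} by $q^2$, and the three logarithms by a ratio of logarithms.

\begin{theorem}\label{thm:nolog}
Let $2<q<\infty$, $s_q\le s\le N$ and $\delta,\zeta\in(0,1)$. Then $\PP(\delta_r>\delta)\le\zeta$ provided
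\[
m\ge C\delta^{-2}q^2s\,\frac{\ln(N/\zeta)}{\ln(1+N/s)} .
\]
In particular, if $s_q\le N^{1-\eps}$, then $m\ge C\eps^{-1}\delta^{-2}q^2s_q$ gives $\delta_r\le\delta$ with probability at least $1-1/N$.
\end{theorem}

Since $\ln N/\ln(1+N/s)\le1+\log_2s$, this improves \eqref{eq:JL} in the whole range $s\le N$. It cannot follow from isotropy and a bound on $\|X\|_q$ alone: under those assumptions one logarithm is necessary (Remark~\ref{rem:general}).

\subsection{The exact number of measurements}

Theorem~\ref{thm:nolog} is a consequence of the next theorem, which also improves the dependence on $\delta$.

\begin{theorem}\label{thm:main}
Let $2<q<\infty$, $s_q\le s\le N$ and $\delta,\zeta\in(0,1)$. Let $\theta\in[0,1]$ be such that $\gamma=1-(1+\theta)(1-2/q)$ is positive. Then $\PP(\delta_r>\delta)\le\zeta$ provided
\[
m\ge C\,\frac{s\,(\gamma^{-1}\ln N+\ln\zeta^{-1})}{\delta\,\ln\big(1+\delta(N/s)^\theta\big)} .
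\]
\end{theorem}

One may take $\theta=1$ if $q<4$, and any $0\le\theta<2/(q-2)$ if $q\ge4$. To state the optimality, let $m_\eta(r,\delta)$ be the least $m$ for which $\PP(\delta_r>\delta)\le1/8$. H\"older's inequality shows that every window has $s_q\ge r(N/r)^{2/q}$.

\begin{theorem}\label{thm:exact}
Let $2<q<\infty$, $N\ge N_0(q)$ and $2r(N/r)^{2/q}\le s\le N$. If $q<4$, then for all $\delta\in(0,1)$
\begin{equation}\label{eq:exact}
\max_{\eta:\ s_q\le s}m_\eta(r,\delta)\ \asymp_q\ \frac{s\ln N}{\delta\ln(1+\delta N/s)} .
\end{equation}
If $q\ge4$ and $0<\kappa<2/(q-2)$, then \eqref{eq:exact} holds for $(s/N)^\kappa\le\delta<1$, with constants depending on $q$ and $\kappa$.
\end{theorem}

For example, let $q<4$ and $s\le N^{1-\eps}$. Then the order is $s/\delta$ for $\delta\ge\sqrt{s/N}$, and it is $\delta^{-2}(s^2/N)\ln N$ for $\delta\le s/N$. For $q>4$ the threshold $2/(q-2)$ cannot be increased (Remark~\ref{rem:threshold}). We do not determine the exact order for $q\ge4$ and smaller $\delta$.

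\subsection{Individual windows}

The principal example in \cite{JL} is a window with polynomial decay. Let $\eta_1^\downarrow\ge\dots\ge\eta_N^\downarrow$ be the moduli of the entries of $\eta$.

\begin{theorem}\label{thm:power}
Let $0<\alpha<1/2$ and $r\le L\le N$. Suppose that $\eta_j^\downarrow$ is proportional to $j^{-\alpha}$ for $j\le L$ and vanishes for $j>L$. Put $\mu=N(r/L)^{1-2\alpha}$. If $0<\kappa<\min(2\alpha,1-2\alpha)$ and $(r/L)^\kappa\le\delta<1$, then
\[
\frac\mu\delta\ \lesssim_\alpha\ m_\eta(r,\delta)\ \lesssim_{\alpha,\kappa}\ \frac\mu\delta\cdot\frac{\ln N}{\ln(2L/r)} .
\]
For the decreasing window $\eta_{j-1}=\eta_j^\downarrow$ the right-hand side is the exact order.
\end{theorem}

Thus for $L/r\ge N^\eps$ the order is $\mu/\delta$, whatever the phases and the positions of the entries. The bound in \cite[Theorem~2.1]{JL} is $\delta^{-2}\mu(\ln m)^3(\ln L)^{2\alpha}$.

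For an arbitrary window the relevant quantity is $\mu_r=\sum_{j\le r}(\eta_j^\downarrow)^2$. It satisfies $r\le\mu_r\le s_q$ for all $q\ge2$.

\begin{theorem}\label{thm:every}
For every window and every $\delta\in(0,1)$,
\[
\frac{\mu_r}{5\delta}\le m_\eta(r,\delta)\le C\delta^{-2}\mu_r\ln N\,\ln(eN/r).
\]
\end{theorem}

\subsection{Related work and method}

The constant window gives partial Fourier measurements. Following \cite{RV,Bou,HR}, Burstein, Iosevich and Krause \cite{BIK} proved that $C\delta^{-5}r\ln(2r/\delta)\ln(2eN/r)$ random rows of a flat orthogonal transform suffice. For that window and fixed $\delta$, Theorem~\ref{thm:every} agrees with their bound when $r$ is a power of $N$, and is weaker when $r=N^{o(1)}$. Our contribution concerns windows that are not flat. The results of \cite{KMR,FG} deal with a different model, in which the window itself is random. Covariance estimates without logarithms are known under bounded moments of the marginals \cite{Tik}, an assumption which fails here.

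We approximate a vector attaining $\delta_r$ by its conditional expectations along partitions of the sample space. Each partition maximizes a convex potential minus a multiple of its entropy. Charging all scales of an approximation to a single potential is the idea of the entropic descent in \cite{BIK}; see also the interpolation method of van Handel \cite{vH}. The choice of the partitions is an energy increment argument, as in Tao's treatment of the regularity lemma \cite{Tao}. Chaining with the information carried by a selected point appears in \cite{AAV}, and the separate treatment of the first order term follows \cite{GR,GMPT}.

The additional point here is that the potential depends jointly on the vector and on its support. The approximation error for a given measurement is then controlled by the overlap of the shifted window with an averaged support. Young's inequality shows that this overlap is small for most shifts. The increments of the chain therefore have a variance well below what their size allows, and Bennett's inequality cancels the last logarithm.

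\subsection{Organization}

Section~\ref{sec:dev} proves a general deviation bound for $\delta_r$. Section~\ref{sec:upper} derives all the upper bounds from it. Section~\ref{sec:lower} contains the lower bounds.

\subsection{Notation}

The letters $c,C$ denote positive absolute constants whose values may change. The symbols $\lesssim$ and $\asymp$ hide constants depending only on their subscripts. We use $\ip xy=\sum_j\overline{x_j}y_j$, and all $\ell_p$ norms refer to counting measure. Averaging over the frequency $l$ gives
\begin{equation}\label{eq:parseval}
\frac1N\sum_{l}|\ip{\eta_{kl}}d|^2=\sum_j|d_j|^2|\eta_{j-k}|^2,\qquad d\in\C^N .
\end{equation}
Hence $\E|\ip Xd|^2=\|d\|_2^2$. We put $M=\sum_{i=1}^m(X_iX_i^*-\mathrm{Id})$, so that $m\delta_r=\max_{x\in\Sigma_r}|\ip x{Mx}|$.

\section{A deviation bound of Bennett type}\label{sec:dev}

Fix $0<\gamma<1$. Write $\eta=\eta'+\eta''$, where $\eta'$ consists of $r$ entries of largest modulus. Define
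\[
U=\|\eta'\|_2^2+r^{1-\gamma}\|\eta''\|_{2/\gamma}^2,\qquad
p=\frac4{1+\gamma},\qquad
V=\frac{s_p^2}N=\frac{r^{1-\gamma}\|\eta\|_p^4}N .
\]
The parameter $U$ will control the size of the increments and $V$ their variance. For $2\le q\le2/\gamma$ we have $\|\eta''\|_\infty\le r^{-1/q}\|\eta\|_q$, so $\|\eta''\|_{2/\gamma}\le r^{\gamma/2-1/q}\|\eta\|_q$. Consequently
\begin{equation}\label{eq:U}
U\le2s_q\quad(2\le q\le2/\gamma),\qquad\text{and in particular}\qquad U\le2N .
\end{equation}

\begin{theorem}\label{thm:dev}
Let $2\le q\le2/\gamma$, $u\ge U$, $\lambda>0$ and $\zeta\in(0,1)$. Put $\Lambda=\gamma^{-1}\ln N+\ln\zeta^{-1}$. With probability at least $1-\zeta$,
\begin{equation}\label{eq:dev1}
\delta_r\le C\Big[\frac{u\Lambda}{\lambda m}+(e^\lambda-1)\frac Vu
+e^\lambda\Big(\frac{V\Lambda}m\Big)^{1/2}
+e^\lambda\frac{s_q}{N^{1/q}}\Big(\frac\Lambda m\Big)^{1-1/q}\Big]
\end{equation}
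and
\begin{equation}\label{eq:dev2}
\delta_r\le C\Big[\frac{u\Lambda}{\lambda m}+(e^\lambda-1)+e^\lambda\Big(\frac{u\Lambda}m\Big)^{1/2}\Big].
\end{equation}
\end{theorem}

We first construct the approximations, then estimate a single increment, and finally add up the increments.

\subsection{Approximation of a random sparse vector}

Let $(\Omega,\Q)$ be a finite probability space whose points have positive mass, and let $x:\Omega\to\Sigma_r$ be any map. Let $\pi(\omega)\in\{0,1\}^N$ be the indicator of the support of $x(\omega)$. For a nonempty $A\subset\Omega$, write $x_A$ and $\pi_A$ for the averages of $x$ and $\pi$ over $A$. Then $\pi_A$ belongs to
\[
\Pi=\Big\{\sigma\in[0,1]^N:\ \sum_j\sigma_j\le r\Big\}.
\]
The entropy of a partition $\cP$ is $H(\cP)=-\sum_{A\in\cP}\Q(A)\ln\Q(A)$.

\begin{lemma}\label{lem:part}
There are partitions $\cP_0,\cP_1,\dots$ of $\Omega$, each refining the preceding one, such that
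\begin{equation}\label{eq:entropy}
\sum_{n\ge0}2^{-n}H(\cP_n)\le2\gamma^{-1}\ln N,
\end{equation}
and such that for all $A\in\cP_n$, all nonempty $E\subset A$ and all $y\in\C^N$,
\begin{equation}\label{eq:regular}
|\ip y{x_E-x_A}|^2\le\frac{2^{1-n}}{\ln N}\,\ln\Big(\frac e{\Q(E\mid A)}\Big)\sum_j\big(\pi_E(j)+\pi_A(j)\big)^{1-\gamma}|y_j|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $b=1-\gamma$ and $\phi(z,t)=|z|^2t^{-b}$ for $z\in\C$ and $t>0$, with $\phi(0,0)=0$. The second derivative of $\phi$ in the direction $(\dot z,\dot t)$ is
\[
t^{-b}\Big[2|\dot z|^2-4b\re(\bar z\dot z)\frac{\dot t}t+b(b+1)|z|^2\frac{\dot t^2}{t^2}\Big]
\ge\Big(2-\frac{4b}{b+1}\Big)\frac{|\dot z|^2}{t^b}\ge\gamma\frac{|\dot z|^2}{t^b}.
\]
Let $\Phi(A)=\sum_j\phi(x_A(j),\pi_A(j))$. For nonempty $E\subset A$, let $D(E,A)$ be $\Phi(E)$ minus its first order Taylor approximation at $(x_A,\pi_A)$. Coordinates with $\pi_A(j)=0$ vanish throughout $A$ and are omitted. Taylor's formula gives
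\begin{equation}\label{eq:bregman}
D(E,A)\ge\frac\gamma2\sum_j\frac{|x_E(j)-x_A(j)|^2}{(\pi_E(j)+\pi_A(j))^{1-\gamma}} .
\end{equation}
This includes coordinates with $\pi_E(j)=0$, since then $x_E(j)=0$ and $\phi$ is continuous on a segment ending at $(0,0)$.

Put $\Phi(\cP)=\sum_{A\in\cP}\Q(A)\Phi(A)$. Suppose a cell $A$ is split into $E$ and $A\setminus E$, and let $\rho=\Q(E\mid A)\in(0,1)$. The linear terms cancel, so $\Phi(\cP)$ increases by
\[
\Q(A)\big[\rho D(E,A)+(1-\rho)D(A\setminus E,A)\big]\ge\Q(A)\rho D(E,A).
\]
The entropy increases by at most $\Q(A)\rho\ln(e/\rho)$. In particular $\Phi$ is monotone under refinement. It equals $1$ on the partition into points, so $0\le\Phi(\cP)\le1$.

Let $\cP_{-1}=\{\Omega\}$. Among the refinements of $\cP_{n-1}$, choose $\cP_n$ to maximize
\[
\Phi(\cP)-\frac{\gamma2^{-n}}{\ln N}H(\cP).
\]
Comparing $\cP_n$ with $\cP_{n-1}$ and summing over $n$, we get
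\[
\sum_{n\ge0}2^{-n}\big(H(\cP_n)-H(\cP_{n-1})\big)\le\gamma^{-1}\ln N,
\]
which is equivalent to \eqref{eq:entropy}. Comparing $\cP_n$ with the partition in which $A$ is split along $E$, we get $D(E,A)\le\gamma2^{-n}\ln(e/\rho)/\ln N$. Now \eqref{eq:regular} follows from \eqref{eq:bregman} and the Cauchy--Schwarz inequality.
\end{proof}

The sum in \eqref{eq:regular} will be bounded by a function of one linear form in the weights. For a shift $y=\eta_{kl}$ and $\sigma\in\Pi$, set
\[
w(y,\sigma)=\psi\Big(\sum_j\sigma_j|y_j|^{p/2}\Big),\qquad
\psi(t)=\min\big\{U,\ \|\eta\|_p^{p\gamma}t^{1-\gamma}\big\}.
\]
The function $\psi$ is nondecreasing, and $\psi(2t)\le2\psi(t)$.

\begin{lemma}\label{lem:weight}
For every shift $y$, every $\sigma\in\Pi$ and every $d\in\C^N$,
\[
\sum_j\sigma_j^{1-\gamma}|y_j|^2\le w(y,\sigma),\qquad
\E\,|\ip Xd|^2w(X,\sigma)\le\min(U,V)\|d\|_2^2 .
\]
\end{lemma}

\begin{proof}
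The sum is at most $U$: use $\sigma_j\le1$ on the $r$ largest entries of $y$ and H\"older's inequality on the others. The other bound in the definition of $\psi$ follows from H\"older's inequality and
\[
\sigma_j^{1-\gamma}|y_j|^2=(\sigma_j|y_j|^{p/2})^{1-\gamma}(|y_j|^p)^\gamma .
\]

The expectation is clearly at most $U\|d\|_2^2$. Let $g(k)=\sum_j\sigma_j|\eta_{j-k}|^{p/2}$. Young's inequality gives $\|g\|_2\le r\|\eta\|_p^{p/2}$. By \eqref{eq:parseval} and H\"older's inequality with exponents $p/2$ and $2/(1-\gamma)$, the expectation is also at most
\[
\frac{\|\eta\|_p^{p\gamma}}N\sum_j|d_j|^2\sum_k|\eta_{j-k}|^2g(k)^{1-\gamma}
\le\frac{\|\eta\|_p^{p\gamma+2}\|g\|_2^{1-\gamma}}N\|d\|_2^2\le V\|d\|_2^2 .\qedhere
\]
\end{proof}

For $n\ge0$, let $x_n$ and $\pi_n$ be the conditional expectations of $x$ and $\pi$ with respect to $\cP_n$. Put $x_{-1}=\pi_{-1}=0$ and $n_0=\lceil15\log_2N\rceil$.

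\begin{lemma}\label{lem:approx}
There is a set $G\subset\Omega$ with $\Q(G)\ge1/2$ on which, for all shifts $y$ and all $-1\le n\le n_0$,
\begin{equation}\label{eq:approx}
|\ip y{x-x_n}|^2\le2^{9-n}\,w\Big(y,\frac{\pi+\pi_n}2\Big).
\end{equation}
Moreover, $\|x-x_{n_0}\|_2^2\le1/(2N)$ on $G$.
\end{lemma}

\begin{proof}
For $n=-1$, \eqref{eq:approx} holds everywhere, because $|\ip yx|^2\le\sum_j\pi(j)|y_j|^2\le w(y,\pi)$.

Fix $n\ge0$, a shift $y$ and a cell $A\in\cP_n$. On $A$ consider the function
\[
v=\frac12\sum_j\big(\pi(j)+\pi_A(j)\big)|y_j|^{p/2},
\]
and let $v_A$ be its average. Then $v\ge v_A/2$. If $v_A=0$, then $\ip y{x-x_A}=0$ on $A$. Otherwise, for an integer $h\ge0$ and $z\in\{\pm1,\pm\mathfrak i\}$, let $E\subset A$ be the set where
\[
2^{h-1}v_A\le v<2^hv_A\qquad\text{and}\qquad
\re\big(z\ip y{x-x_A}\big)>\big(2^{7-n}\psi(2^hv_A)\big)^{1/2}.
\]
Outside all of these sets, \eqref{eq:approx} holds.

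Suppose that $\rho=\Q(E\mid A)>0$. Both conditions defining $E$ are preserved by averaging over $E$. By the first condition and Lemma~\ref{lem:weight}, the sum in \eqref{eq:regular} is at most $2\psi(2^hv_A)$. The second condition and \eqref{eq:regular} then give $2^7\le4\ln(e/\rho)/\ln N$, that is, $\rho\le eN^{-32}$. Markov's inequality gives $\rho\le2^{1-h}$. Hence $\rho\le\sqrt{2e}\,2^{-h/2}N^{-16}$.

Summing over $h$ and $z$, we see that \eqref{eq:approx} fails for the given $n$ and $y$ with probability at most $32N^{-16}$. The total probability of failure is at most $32(n_0+1)N^{-14}\le1/2$.

Finally, average \eqref{eq:approx} over all shifts and use \eqref{eq:U}. This gives $\|x-x_{n_0}\|_2^2\le2^{10}N^{-14}\le1/(2N)$ on $G$.
\end{proof}

\subsection{Estimates for a single increment}

For a fixed vector $d$ put
\[
\Gamma(d)=\E\max_{y\in\Sigma_r}|\ip y{Md}| .
\]

\begin{lemma}\label{lem:linear}
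Let $2\le q\le2/\gamma$ and $\|d\|_1\le2\sqrt r$. Then
\begin{equation}\label{eq:linear}
\Gamma(d)\le C\Big(\frac{mV}\gamma\Big)^{1/2}\|d\|_2+C\gamma^{1/q-1}s_q\Big(\frac{m\|d\|_2^2}N\Big)^{1/q}.
\end{equation}
We also have $\Gamma(d)\le C(mU/\gamma)^{1/2}\|d\|_2$.
\end{lemma}

\begin{proof}
Assume $d\ne0$. The vector $Md$ is the sum of $m$ independent copies of $Y-\E Y$, where $Y=\ip XdX$. Put $t=2/\gamma$ and note that
\begin{equation}\label{eq:topr}
\max_{y\in\Sigma_r}|\ip yz|\le\min\big\{\|z\|_2,\ r^{1/2-1/t}\|z\|_t\big\}.
\end{equation}
For the last assertion, split the vector factor $X$ in $Y$ according to $\eta=\eta'+\eta''$. Estimate the first part in $\ell_2$ and the second in $\ell_t$, which has type $2$ with constant $C\sqrt t$. This gives
\[
\Gamma(d)\le C\sqrt m\,\|d\|_2\big(\|\eta'\|_2+\sqrt t\,r^{1/2-1/t}\|\eta''\|_t\big)\le C(mU/\gamma)^{1/2}\|d\|_2 .
\]

For \eqref{eq:linear} we need two moment bounds. By \eqref{eq:parseval},
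\[
\E|Y_j|^2=\frac1N\sum_{j'}|d_{j'}|^2\sum_k|\eta_{j'-k}|^2|\eta_{j-k}|^2 .
\]
Since $1+\gamma=4/p$, Young's inequality bounds the $\ell_{t/2}$ norm of the autocorrelation of $|\eta|^2$ by $\|\eta\|_p^4$. Therefore
\begin{equation}\label{eq:second}
r^{1-2/t}\big\|(\E|Y_j|^2)_j\big\|_{t/2}\le V\|d\|_2^2 .
\end{equation}
Next let $g(k)=\sum_j|d_j||\eta_{j-k}|$. Then $|\ip{\eta_{kl}}d|\le g(k)$ and $\|g\|_q\le2\sqrt r\|\eta\|_q$. By \eqref{eq:parseval} and H\"older's inequality,
\[
\E|\ip Xd|^q\le\frac1N\sum_j|d_j|^2\sum_k|\eta_{j-k}|^2g(k)^{q-2}
\le\frac{\|d\|_2^2}N(2\sqrt r)^{q-2}\|\eta\|_q^q .
\]
Thus $W=(m\E\|Y\|_q^q)^{1/q}$ satisfies
\begin{equation}\label{eq:W}
r^{1/2-1/q}W\le2s_q\big(m\|d\|_2^2/N\big)^{1/q}.
\end{equation}

Split $Y$ into its coordinates of modulus greater than $T=(rt)^{-1/q}W$ and the remaining ones, and center each part. Let $Md=S'+S''$ be the resulting decomposition. Then
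\[
\E\|S'\|_2\le(T^{2-q}W^q)^{1/2}=(rt)^{1/2-1/q}W .
\]
For $S''$ we use Rosenthal's inequality in the form \cite{Pin}
\[
\Big\|\sum_i\xi_i\Big\|_{L_t}\le C\sqrt t\Big(\sum_i\E|\xi_i|^2\Big)^{1/2}+Ct\Big(\sum_i\E|\xi_i|^t\Big)^{1/t},
\]
valid for independent centered $\xi_i$ and $t\ge2$. Apply it to each coordinate and take the $\ell_t$ norm. By \eqref{eq:second},
\[
r^{1/2-1/t}\,\E\|S''\|_t\le C\sqrt{tmV}\,\|d\|_2+Ct\,r^{1/2-1/t}(T^{t-q}W^q)^{1/t}.
\]
The last term equals $Ct^{1+1/t-1/q}r^{1/2-1/q}W$. Now \eqref{eq:topr} and \eqref{eq:W} give \eqref{eq:linear}.
\end{proof}

\begin{lemma}\label{lem:cond}
Let $Z=\max_f|\sum_{i=1}^mf(X_i)|$, where $f$ runs over a finite family of real functions with $\E f(X)=0$, $|f|\le b$ and $\E f(X)^2\le v$. For every $\lambda>0$ and every event $A$ of positive probability,
\[
\E[Z\mid A]\le e^\lambda\,\E Z+\frac b\lambda\ln\frac1{\PP(A)}+(e^\lambda-1)\frac{mv}b .
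\]
\end{lemma}

\begin{proof}
Bousquet's form of Talagrand's inequality \cite{Bq} states that
\[
\ln\E e^{\lambda(Z-\E Z)/b}\le(e^\lambda-1-\lambda)\frac{mv+2b\,\E Z}{b^2}.
\]
By Jensen's inequality, $\lambda\E[Z\mid A]/b\le\ln\big(\E e^{\lambda Z/b}/\PP(A)\big)$. Combine the two bounds and use $e^\lambda-1-\lambda\le\lambda(e^\lambda-1)/2$.
\end{proof}

\subsection{Summing the increments}

\begin{proof}[Proof of Theorem~\ref{thm:dev}]
Let $\Omega\subset(\Z_N^2)^m$ be any event with $\PP(\Omega)\ge\zeta$. It suffices to bound $\min_\Omega\delta_r$ by the right-hand sides of \eqref{eq:dev1} and \eqref{eq:dev2}. Indeed, the event that one of these inequalities fails must then have probability less than $\zeta$.

Let $\Q=\PP(\,\cdot\mid\Omega)$. For $\omega\in\Omega$ choose $x(\omega)\in\Sigma_r$ with $|\ip x{Mx}|=m\delta_r$, and apply Lemmas~\ref{lem:part} and~\ref{lem:approx}. For $0\le n\le n_0$ put
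\[
d_n=x_n-x_{n-1},\qquad y_n=2x-x_n-x_{n-1}.
\]
Then $\|d_n\|_1\le2\sqrt r$ and $y_n\in4\operatorname{conv}\Sigma_r$. Orthogonality of martingale differences gives
\begin{equation}\label{eq:orth}
\sum_{n=0}^{n_0}\E_\Q\|d_n\|_2^2\le1 .
\end{equation}
Since $M$ is Hermitian,
\[
\ip x{Mx}=\ip{x-x_{n_0}}{M(x-x_{n_0})}+\sum_{n=0}^{n_0}\re\ip{d_n}{My_n}.
\]
As $r\ge2$, every entry of $M$ has modulus at most $m\delta_r$, so the operator norm of $M$ is at most $Nm\delta_r$. On $G$ the first term on the right thus has modulus at most $m\delta_r/2$, and
\begin{equation}\label{eq:chain}
\frac{m\delta_r}2\le\sum_{n=0}^{n_0}|\re\ip{d_n}{My_n}|\qquad\text{on }G .
\end{equation}

Fix $n$ and a cell $A\in\cP_n$ that meets $G$. Let $d$ be the constant value of $d_n$ on $A$, and let $T=\{y_n(\omega):\omega\in A\cap G\}$. Both $d$ and $T$ are deterministic. On the whole sample space define
\[
Z_{n,A}=\max_{y\in T}|\re\ip d{My}| .
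\]
On $A\cap G$ this variable dominates the $n$th term of \eqref{eq:chain}, and $\E Z_{n,A}\le4\Gamma(d)$. It has the form considered in Lemma~\ref{lem:cond}, with the functions $f_y-\E f_y(X)$, where
\[
f_y(X)=\re\big(\ip dX\ip Xy\big).
\]

Let $y=y_n(\omega)$ with $\omega\in A\cap G$, and put $\sigma=\frac13(\pi+\pi_n+\pi_{n-1})(\omega)\in\Pi$. By \eqref{eq:approx} at levels $n$ and $n-1$, every value of $X$ satisfies
\[
|\ip Xd|^2+|\ip Xy|^2\le C2^{-n}w(X,\sigma).
\]
Hence $|f_y|\le C2^{-n}u$, and Lemma~\ref{lem:weight} gives
\[
\E f_y(X)^2\le C2^{-n}\min(U,V)\|d\|_2^2 .
\]
Since $\PP(A)\ge\zeta\Q(A)$, Lemma~\ref{lem:cond} yields
\[
\E[Z_{n,A}\mid A]\le C\Big[e^\lambda\Gamma(d)+\frac{2^{-n}u}\lambda\ln\frac1{\zeta\Q(A)}
+(e^\lambda-1)\frac{m\min(U,V)}u\|d\|_2^2\Big].
\]

The conditional laws of $\PP$ and $\Q$ on $A$ coincide. Integrate \eqref{eq:chain} over $G$ with respect to $\Q$, and use \eqref{eq:entropy} and \eqref{eq:orth}. We obtain
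\[
\frac m4\min_\Omega\delta_r\le C\Big[e^\lambda\sum_{n=0}^{n_0}\E_\Q\Gamma(d_n)+\frac{u\Lambda}\lambda+(e^\lambda-1)\frac{m\min(U,V)}u\Big].
\]
Finally, $n_0+1\le C\gamma\Lambda$, so \eqref{eq:orth} and H\"older's inequality give
\[
\sum_{n=0}^{n_0}\E_\Q\|d_n\|_2\le C(\gamma\Lambda)^{1/2},\qquad
\sum_{n=0}^{n_0}\E_\Q\|d_n\|_2^{2/q}\le C(\gamma\Lambda)^{1-1/q}.
\]
The two estimates of Lemma~\ref{lem:linear} now give \eqref{eq:dev1} and \eqref{eq:dev2}, respectively.
\end{proof}

\section{Optimizing the number of measurements}\label{sec:upper}

Each upper bound in the introduction corresponds to a choice of $\gamma$ and $\lambda$ in Theorem~\ref{thm:dev}.

\subsection{Windows with a bound in $\ell_q$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $0<\gamma\le2/q<1$, so \eqref{eq:U} allows the choice $u=2s$. Put $B=N/s\ge1$. Since $1-\frac2p=\frac{1+\theta}2(1-\frac2q)$, H\"older's inequality gives
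\[
s_p\le s_2^{(1-\theta)/2}s_q^{(1+\theta)/2}.
\]
As $s_2=N$, it follows that $V\le sB^{-\theta}$.

Let $\tau=\delta B^\theta$ and $\lambda=\frac18\ln(1+\tau)$, so that $e^\lambda-1\le\tau$. Suppose that $s\Lambda/m\le\delta\ln(1+\tau)$. Then \eqref{eq:dev1} implies
\[
\delta_r\le C\delta\Big[1+(1+\tau)^{1/8}\Big(\frac{\ln(1+\tau)}\tau\Big)^{1/2}
+(1+\tau)^{1/8}\frac{(\ln(1+\tau))^{1-1/q}}{(\delta B)^{1/q}}\Big].
\]
The second term in the bracket is bounded. If $\tau\le1$, the third is at most $2\tau^{1-2/q}\le2$, because $\delta B\ge\tau$. If $\tau>1$, then $\theta>0$ and $\delta B\ge\tau^{1/\theta}$. The condition $\gamma>0$ means that $\theta q<2(1+\theta)\le4$. Hence $(\delta B)^{1/q}\ge\tau^{1/4}$, and the third term is again bounded by an absolute constant.

Thus $\delta_r\le C\delta$ with probability at least $1-\zeta$. To finish, replace $\delta$ by $\delta/C$ and use $\ln(1+\tau/C)\ge C^{-1}\ln(1+\tau)$.
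\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolog}]
Take $\theta=1/q$ in Theorem~\ref{thm:main}. Then $\gamma\ge1/q$, and with $B=N/s$,
\[
\ln(1+\delta B^{1/q})\ge\delta\ln(1+B^{1/q})\ge\frac\delta q\ln(1+B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
If $q<4$, take $\theta=1$. If $q\ge4$, fix $\kappa<\theta<2/(q-2)$. For $B=N/s$ and $B^{-\kappa}\le\delta<1$ we have
\[
\ln(1+\delta B^\theta)\ge\ln(1+B^{\theta-\kappa})\ge(\theta-\kappa)\ln(1+\delta B).
\]
In both cases Theorem~\ref{thm:main} gives the assertion.
\end{proof}

\subsection{Windows with polynomial decay}

Here we use that $U$ can be smaller than $s_q$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:power}]
Constants in this proof depend on $\alpha$ and $\kappa$. Put $R=L/r$ and $\beta=1-2\alpha$, so that $\mu=NR^{-\beta}$. Fix $\kappa<\kappa'<\min(2\alpha,\beta)$ and let $\gamma=2\alpha-\kappa'$. Then $p<1/\alpha<2/\gamma$. Also fix $q\in(2,1/\alpha)$ so close to $1/\alpha$ that
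\[
\chi=\frac{\beta-\kappa}q-\Big(\frac2q-2\alpha\Big)>0 .
\]
For $j\le L$ we have $(\eta_j^\downarrow)^2\asymp NL^{-\beta}j^{-2\alpha}$. Comparing sums with integrals gives
\[
U\asymp\mu,\qquad s_q\lesssim NR^{2/q-1}=\mu R^{2/q-2\alpha},\qquad
V\lesssim NR^{4/p-2}=\mu R^{-\kappa'} .
\]
Let $0<\eps<1$, and suppose that $\mu\Lambda/m\le\eps^2\delta\ln(2R)$. Apply \eqref{eq:dev1} with $u=U$, $\zeta=1/8$ and $\lambda=\eps\ln(2R)$. Since $\delta^{-1}\le R^\kappa$, we find
\[
\frac{\delta_r}\delta\lesssim\eps+\big((2R)^\eps-1\big)R^{\kappa-\kappa'}
+\eps(2R)^\eps\ln(2R)\big(R^{(\kappa-\kappa')/2}+R^{-\chi}\big).
\]
The right-hand side tends to zero with $\eps$, uniformly in $R\ge1$. A sufficiently small $\eps=\eps(\alpha,\kappa)$ therefore gives $\delta_r\le\delta$.
\end{proof}

\subsection{Arbitrary windows}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:every}]
Take $\gamma=1/\ln(e^2N/r)$. Since $\|\eta''\|_\infty^2\le\mu_r/r$, we have $U\le\mu_r+(N/r)^\gamma\mu_r\le4\mu_r$. Apply \eqref{eq:dev2} with $u=4\mu_r$, $\zeta=1/8$ and $\lambda=c\delta$.
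\end{proof}

\section{Lower bounds on the number of measurements}\label{sec:lower}

The lower bounds come from an occupancy problem. The time-frequency shifts of a sparse vector single out many disjoint regions of $\Z_N^2$, and one of these regions receives too many samples.

\begin{prop}\label{prop:lower}
Suppose that $\PP(\delta_r>\delta)\le1/8$. Then $m\ge\mu_r/(5\delta)$. If in addition some $x\in\Sigma_r$ satisfies $\PP(|\ip Xx|^2\ge2u)\ge\rho>0$, where $u\ge C$, then
\[
m\ge c\,\frac{u\ln u}{\delta\ln(1+\delta/(u\rho))} .
\]
\end{prop}

\begin{proof}
\textbf{Step 1: one sample.} Fix $X_2,\dots,X_m$ so that $\delta_r\le\delta$ for a set of values of $X_1$ of probability at least $7/8$. Take $y$ in this set, and $v\in\Sigma_r$ with $|\ip yv|^2=\mu_r$. Since $\E|\ip Xv|^2=1$, the set also contains a $y'$ with $|\ip{y'}v|^2\le8/7$. Hence $\mu_r-8/7\le2\delta m$. As $\mu_r\ge2$, we get $\mu_r\le5\delta m$.

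\textbf{Step 2: passing to expectations.} For Hermitian $S$ write $\|S\|_{(r)}=\max_{v\in\Sigma_r}|\ip v{Sv}|$. Let
\[
S_n=\sum_{i\le n}\big(X_iX_i^*-\tilde X_i\tilde X_i^*\big),
\]
where the $\tilde X_i$ are further independent copies of $X$. The summands are symmetric and have norm at most $\mu_r$. By L\'evy's inequality, $\max_{n\le m}\|S_n\|_{(r)}$ exceeds $2\delta m$ with probability at most $1/2$. Stopping at the first $n$ where this level is exceeded, we obtain
\[
\E\|S_m\|_{(r)}\le2\delta m+\mu_r+\tfrac12\E\|S_m\|_{(r)} .
\]
Thus $\E\|S_m\|_{(r)}\le14\delta m$.

For $z=(k,l)$ put $h(z)=|\ip{\eta_{kl}}x|^2$, and let $z_1,\dots,z_m$ be the sampled pairs. Replacing $x$ by one of its time-frequency shifts translates $h$. With independent random signs $\eps_i$, symmetry and Jensen's inequality give
\begin{equation}\label{eq:signs}
\E\max_{a\in\Z_N^2}\Big|\sum_{i=1}^m\eps_i\big(h(z_i-a)-1\big)\Big|\le14\delta m .
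\end{equation}

\textbf{Step 3: disjoint regions.} Give $\Z_N^2$ the uniform probability measure, and let $D=\{h\ge2u\}$ and $D'=\{h>u\}$. The asserted bound increases with $\rho$, so we may assume that $D$ has measure $\rho$. The measure of $D'$ is at most $1/u$. Choose $\lceil u/4\rceil$ independent uniform points $a_j$, and put
\[
A_j=(D+a_j)\setminus\bigcup_{j'\ne j}(D'+a_{j'}).
\]
These sets are disjoint. Each has measure at most $\rho$ and expected measure at least $3\rho/4$. We can therefore fix the points so that $J\ge u/8$ of the sets, say $A_1,\dots,A_J$, have measure at least $\rho/2$.

The function $\varphi(t)=\min\{(t+1-u)_+,u\}$ is $1$-Lipschitz and vanishes at $0$. For $z\in A_1\cup\dots\cup A_J$ and $j\le J$ we have $\varphi(h(z-a_j)-1)=u1_{A_j}(z)$. Apply the contraction principle \cite[Theorem~4.12]{LT} to \eqref{eq:signs}, conditionally on the $z_i$. We use $\varphi$ when $z_i$ lies in this union and the zero function otherwise. This costs a factor $2$, so
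\[
F(m):=\E\max_{j\le J}\Big|\sum_{i=1}^m\eps_i1_{A_j}(z_i)\Big|\le\frac{28\delta m}u .
\]

\textbf{Step 4: Poissonization.} With the sets $A_j$ fixed, $F$ is nondecreasing and subadditive. Replacing the number of samples by an independent Poisson variable of mean $m$ therefore increases the expectation by a factor of at most $2$. The sums then become $P_j-P_j'$, where all $P_j,P_j'$ are independent Poisson variables and $\E P_j=\E P_j'\ge\nu:=m\rho/4$. By Jensen's inequality, independent Poisson variables $\xi_j$ of mean $\nu$ satisfy
\[
\E\max_{j\le J}|\xi_j-\nu|\le\frac t2,\qquad t=\frac{112\delta m}u .
\]
Markov's inequality and independence give $\PP(\xi_1\ge\nu+t)\le1/J\le8/u$. Note that $t\ge1$, since $2u\le\mu_r\le5\delta m$.

On the other hand, Stirling's formula shows that for integers $n>\nu$,
\[
\PP(\xi_1=n)\ge\frac1{e\sqrt n}\exp\big(-(n-\nu)\ln(n/\nu)\big).
\]
Sum this over $\nu+t'\le n\le\nu+2t'$, where $t'=\max(t,\sqrt\nu)$. We get
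\[
\PP(\xi_1\ge\nu+t)\ge c\exp\big(-4t\ln(1+t/\nu)\big).
\]
Hence $\ln u\le C+4t\ln(1+t/\nu)$. Since $t/\nu=448\delta/(u\rho)$, the assertion follows when $u$ exceeds a large absolute constant.
\end{proof}

\begin{cor}\label{cor:interval}
Let $r\le\ell\le N$. Suppose that $\eta$ is nonnegative, that $\eta_j^2\ge a$ for $0\le j<\ell$, and that $ra\ge C$. Then
\[
m_\eta(r,\delta)\ge c\,\frac{ra\ln(ra)}{\delta\ln(1+\delta N/(a\ell))} .
\]
\end{cor}

\begin{proof}
Let $x=r^{-1/2}1_{\{0,\dots,r-1\}}$. If $r-\ell\le k\le r/2$, then $\eta_{j-k}^2\ge a$ for at least $r/2$ indices $j$ in the support of $x$. If $0\le l\le N/(6r)$, then $\cos(2\pi lj/N)\ge1/2$ on this support. For such pairs $(k,l)$ we have $|\ip{\eta_{kl}}x|^2\ge ra/16$. There are at least $\ell/2$ choices of $k$ and $N/(6r)$ choices of $l$. Apply Proposition~\ref{prop:lower} with $u=ra/32$ and $\rho=\ell/(12rN)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:exact}, \ref{thm:power} and~\ref{thm:every}]
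For Theorem~\ref{thm:exact}, take the nonnegative window with
\[
\eta_j^2=1-\frac s{2N}+\frac s{2r}1_{\{0,\dots,r-1\}}(j).
\]
The triangle inequality in $\ell_{q/2}$ gives $s_q\le r(N/r)^{2/q}+s/2\le s$. Apply Corollary~\ref{cor:interval} with $\ell=r$ and $a=s/(2r)$, and note that $ra\ge N^{2/q}$.

The first assertion of Proposition~\ref{prop:lower} is the lower bound in Theorem~\ref{thm:every}. It also gives the bound $\mu/\delta$ in Theorem~\ref{thm:power}, where $\mu_r\asymp_\alpha\mu$. For the decreasing window and $N$ large in terms of $\alpha$, apply Corollary~\ref{cor:interval} with $\ell=r$ and $a=(\eta_r^\downarrow)^2$. Here $ra\asymp_\alpha\mu\ge N^{2\alpha}$ and $\ln(1+\delta N/(ra))\lesssim_\alpha\ln(2L/r)$, which gives the stated order. For bounded $N$ the bound $\mu/\delta$ already has that order.
\end{proof}

\begin{rem}\label{rem:threshold}
Let $\eta$ be a positive constant on an interval of length $\ell\ge r$ and zero elsewhere. Then $s=s_q=N(r/\ell)^{1-2/q}$. If $rN/\ell\ge C$, Corollary~\ref{cor:interval} gives
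\[
m_\eta(r,\delta)\ge c\,\delta^{-2}\frac{rN}\ell=c\,\delta^{-2}s\Big(\frac sN\Big)^{2/(q-2)} .
\]
Let $\ell/r$ and $N/\ell$ be positive powers of $N$. We conclude that for $q>4$, Theorem~\ref{thm:main} cannot hold with any $\theta>2/(q-2)$, whatever constant replaces $\gamma^{-1}$. Likewise \eqref{eq:exact} fails at $\delta=(s/N)^\kappa$ for $\kappa>2/(q-2)$.
\end{rem}

\begin{rem}\label{rem:general}
Theorem~\ref{thm:nolog} is false for general isotropic vectors with $r^{1-2/q}\|X\|_q^2\le s$. Let $s\ge2r(N/r)^{2/q}$. With probability $r/s$, let $X$ be $\sqrt{s/r}$ times a uniformly chosen character of $\Z_r$, placed on the first $r$ coordinates. Otherwise let $X$ be $(1-r/s)^{-1/2}$ times a vector of independent signs on the remaining coordinates. This vector is isotropic and satisfies the norm bound. However, $\delta_r<1$ requires that all $r$ characters be drawn, which takes on the order of $s\ln r$ samples. When $r$ and $N/s$ are positive powers of $N$, this exceeds the bound of Theorem~\ref{thm:nolog} by a factor of order $\ln N$.
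\end{rem}

\begin{thebibliography}{99}

\bibitem{AAV} A.~R. Asadi, E. Abbe and S. Verd\'u, \emph{Chaining mutual information and tightening generalization bounds}, arXiv:1806.03803.

\bibitem{Bou} J. Bourgain, \emph{An improved estimate in the restricted isometry problem}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014, 65--70.

\bibitem{Bq} O. Bousquet, \emph{A Bennett concentration inequality and its application to suprema of empirical processes}, C. R. Math. Acad. Sci. Paris 334 (2002), 495--500.

\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause, \emph{Fourier ratio and restricted isometry via entropic descent}, arXiv:2609.22568.

\bibitem{FG} H. F\"uhr and T. Gilles, \emph{The restricted isometry property for measurements from group orbits}, arXiv:2502.14663.

\bibitem{GMPT} O. Gu\'edon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, \emph{Majorizing measures and proportional subsets of bounded orthonormal systems}, Rev. Mat. Iberoam. 24 (2008), 1075--1095.

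\bibitem{GR} O. Gu\'edon and M. Rudelson, \emph{$L_p$-moments of random vectors via majorizing measures}, Adv. Math. 208 (2007), 798--823.

\bibitem{vH} R. van Handel, \emph{Chaining, interpolation, and convexity II: The contraction principle}, arXiv:1610.05199.

\bibitem{HR} I. Haviv and O. Regev, \emph{The restricted isometry property of subsampled Fourier matrices}, arXiv:1507.01768.

\bibitem{JL} M. Junge and K. Lee, \emph{Generalized notions of sparsity and restricted isometry property. Part II: Applications}, arXiv:1706.09411.

\bibitem{KMR} F. Krahmer, S. Mendelson and H. Rauhut, \emph{Suprema of chaos processes and the restricted isometry property}, arXiv:1207.0235.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Pin} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. 22 (1994), 1679--1706.

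\bibitem{Rud} M. Rudelson, \emph{Random vectors in the isotropic position}, J. Funct. Anal. 164 (1999), 60--72.

\bibitem{RV} M. Rudelson and R. Vershynin, \emph{On sparse reconstruction from Fourier and Gaussian measurements}, Comm. Pure Appl. Math. 61 (2008), 1025--1045.

\bibitem{Tao} T. Tao, \emph{Szemer\'edi's regularity lemma revisited}, Contrib. Discrete Math. 1 (2006), 8--28.

\bibitem{Tik} K. Tikhomirov, \emph{Sample covariance matrices of heavy-tailed distributions}, arXiv:1606.03557.

\end{thebibliography}

\end{document}
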